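# THE SIZE OF SEMIDEFINITE RELAXATIONS FOR TRUST REGION SUBPROBLEMS WITH TWO INDEFINITE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quadratic program with one two-sided, possibly indefinite, quadratic constraint is an implicit convex program: under a mild constraint qualification, a single semidefinite relaxation of size $n+3$ is exact for every objective that attains its minimum. We show that for two sufficiently indefinite constraints this fails even approximately, whatever auxiliary variables are used.

Suppose that the data are normalized and that every unit combination of the two constraint matrices has at least $k$ eigenvalues above a fixed $\gamma>0$. Then every semidefinite relaxation whose feasible set does not depend on the objective, and whose gap is at most $\varepsilon$, has size $\exp(\Omega(\min\{k^{1/20},\varepsilon^{-1/24}\}))$. The same bound, with $k=n/4$, holds for three explicit concentric ellipsoids. Yet these problems are solvable in time polynomial in the input size and $\log(1/\varepsilon)$.

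Conversely, for any fixed number $m$ of constraints on the unit ball, we construct a relaxation of size $n^3\exp(O(\varepsilon^{-2m-11}))$ whose solutions round to $\varepsilon$-feasible, $\varepsilon$-optimal points. For the pairs above with $k$ at least a fixed power of $n$, the best gap available at polynomial size therefore lies between two negative powers of $\log n$. The lower bound does not cover two ellipsoids.

**Key words.** indefinite trust region subproblems, hidden convexity, matrix pencils, semidefinite relaxations, extension complexity

**AMS subject classifications.** 90C20, 90C22, 90C26, 68Q17

## 1. Introduction

Quadratic models of both the objective and the constraints of a nonlinear program lead to subproblems such as

$$(P_m)\qquad \begin{array}{ll}\min & \mu(y):=y^TBy-2\psi^Ty\\ \text{subject to} & \beta_i\le y^TC_iy\le\alpha_i,\quad i=1,\dots,m,\quad y\in\Re^n,\end{array}$$

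where $B$ and the $C_i$ are symmetric and may be indefinite, and $-\infty\le\beta_i\le\alpha_i\le\infty$.

Stern and Wolkowicz [29] proved that $(P_1)$ has no Lagrangian duality gap under a mild constraint qualification. They took this implicit convexity as the explanation of its tractability, and hoped that their theory would lead toward problems with two or more constraints. The theory of $(P_1)$ is now well developed; see, e.g., [23], [9], [26], [30].

Tractability does extend to more constraints. For fixed $m$, and with a bound on $\|y\|$, Bienstock [10] finds an $\varepsilon$-feasible, $\varepsilon$-optimal point in time polynomial in the input size and $\log(1/\varepsilon)$. His method rests on real algebraic geometry [7]; see also [19].

Whether the convex explanation extends has been less clear. For two constraints, the Lagrangian gap vanishes over the complex numbers under regularity assumptions [8]. It can be positive over the reals, and tests for it are given in [1], [16]. For two ellipsoids, increasingly strong semidefinite relaxations have been proposed [14], [4], [15], and an exact one is known for two balls [13]. One might hope that suitable auxiliary variables always give a small relaxation with a negligible gap.

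We prove that they do not when the pencil $\lambda_1C_1+\lambda_2C_2$ is sufficiently indefinite. For example, let $S=\operatorname{diag}(I_k,-I_k)$ and $y=(y',y'')\in\Re^{4k}$, and consider the constraints

$$y'^TSy'=\tfrac18,\qquad y''^TSy''=\tfrac18. \tag{1.1}$$

Up to scale, each is the standard form constraint of [29, §3], and each alone has an exact relaxation of linear size. Together, they require size $\exp(\Omega(n^{1/24}))$ to reach a gap of $1/n$, even for strictly convex normalized objectives. We also give an upper bound of the same general form as the lower bound, with a larger exponent.

We know of no earlier superpolynomial bound of this kind for a fixed number of quadratic constraints. The bounds of Lee, Raghavendra, and Steurer [21] concern Boolean problems, which have one quadratic constraint per variable. Scheiderer [28] found convex sets with no exact semidefinite representation. Such a result cannot by itself give our conclusion, since in a fixed dimension even polytopes of size polynomial in $1/\varepsilon$ achieve accuracy $\varepsilon$. The closest analog is the matching problem, which is tractable but has no small linear formulation [27], [11].

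The proof uses indefiniteness in an essential way. Subspaces on which both constraint forms vanish allow an objective function to hide many Boolean variables from the relaxation. Only two aggregates of the Boolean equations are enforced, but two suffice to imply an inequality that has no low-degree sum of squares certificate.

The passage from size to degree originates in [21]. Our version, Lemma 4.2, takes matrix square roots one coordinate at a time. It follows our recollection of the method in an OpenAI preprint on the semidefinite complexity of matching [25], and we claim no novelty for it. We cite that preprint from memory and use none of its statements.

In §2 we state the main results. The hard inequality is studied in §3, and in §4 it is embedded in $(P_2)$. The general relaxation is constructed in §5. An appendix contains the proof of Lemma 4.2.

**1.1. Notations.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\langle X,Z\rangle=\operatorname{tr}X^TZ$. The relation $X\succeq0$ means that $X$ is symmetric positive semidefinite. We set $[r]=\{1,\dots,r\}$, and $\mathbb E$ over a finite set denotes the uniform average. For a pair $C_1,C_2$ we put

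$$Q(y)=(y^TC_1y,\;y^TC_2y),\qquad \alpha=(\alpha_1,\alpha_2).$$

Throughout, $\|C_i\|\le1$.

## 2. Relaxations and main results

An additive gap is meaningful only after a scale is fixed. Let $\mathcal F\subset\Re^n$ be a closed feasible set. We call $\mu$ *admissible* if $\|B\|\le1$, $\|\psi\|\le1$, and $\mu$ attains its minimum $\mu^*$ over $\mathcal F$ at a point of the unit ball.

*Terminology.* A *relaxation of size* $N\ge1$ consists of the following.

- A set $\mathcal S$, the intersection of the cone of $N\times N$ positive semidefinite matrices with an affine subspace.
- A matrix $X(y)\in\mathcal S$ for each $y\in\mathcal F$ with $\|y\|\le1$.
- For each admissible $\mu$, an affine function $\ell_\mu$ such that $\ell_\mu(X(y))=\mu(y)$ for all these $y$.

Its *gap* is the supremum of $\mu^*-\inf_{\mathcal S}\ell_\mu$ over admissible $\mu$.

This is the model of [21]. Linear inequalities count as diagonal entries, and linear equations are free. The maps $y\mapsto X(y)$ and $\mu\mapsto\ell_\mu$ need not be polynomial, continuous, or computable. The set $\mathcal S$ may depend on the constraints in any way, but it may not depend on the objective. Some such restriction is needed, since otherwise one could solve the problem first and write down its value.

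For $m=1$ and $\alpha_1,\beta_1\ne0$, take the matrix $\binom1y\binom1y^T$ together with two slack variables. By [29, Thm. 5.1], this gives a relaxation of size at most $n+3$ with gap zero.

Let $0<\gamma\le1$. We say that $(C_1,C_2)$ is $(k,\gamma)$-*indefinite* if, for every unit vector $\lambda\in\Re^2$, the matrix $\lambda_1C_1+\lambda_2C_2$ has at least $k$ eigenvalues that are at least $\gamma$. The pair in (1.1) is $(k,1/\sqrt2)$-indefinite.

**THEOREM 2.1.** *For each $\gamma\in(0,1]$ there are constants $c,c'>0$ such that the following hold for $(P_2)$ whenever $(C_1,C_2)$ is $(k,\gamma)$-indefinite, $k\ge4$, and $0<\varepsilon<1$.*

1. *If $\|\alpha\|\le\gamma/4$, then every relaxation with gap at most $\varepsilon$ has size*
$$N\ \ge\ c\,\exp\!\big(c\min\{k^{1/20},\varepsilon^{-1/24}\}\big). \tag{2.1}$$
*If both constraints are equalities, this remains true when the gap is measured only over strictly convex admissible objectives.*
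2. *There is a relaxation with gap at most $\varepsilon$ and size at most $n^3\exp(c'\varepsilon^{-15})$.*

The condition on $\alpha$ says that the unit ball is large enough to contain many points at which both upper bounds are active. Any finite $\alpha$ satisfies it after a rescaling of $y$, and (1.1) satisfies it as written. Solving the two bounds for $\varepsilon$ gives the following.

**COROLLARY 2.2.** *Fix $\gamma\in(0,1]$, $a>0$, and $b\ge4$. Suppose that $(C_1,C_2)$ is $(k,\gamma)$-indefinite with $k\ge n^a$, and that $\|\alpha\|\le\gamma/4$. As $n\to\infty$, the best gap of a relaxation of $(P_2)$ of size at most $n^b$ is $\Omega((\log n)^{-24})$ and $O((\log n)^{-1/15})$.*

A third constraint allows all the constraints to be convex. Let $n=4k$ and, with blocks of order $k$, let

$$C_1=\operatorname{diag}(I,-I,0,0),\qquad C_2=\operatorname{diag}(0,0,I,-I),\qquad C_3=-C_1-C_2 .$$

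**THEOREM 2.3.** *For the three ellipsoids $y^T(I+\tfrac12C_i)y\le\tfrac12$, $i=1,2,3$, every relaxation with gap at most $\varepsilon\in(0,1)$ satisfies (2.1) with an absolute constant $c>0$.*

We need two preliminary lemmas. The first is the easy half of the factorization theorem of [18], [17].

**LEMMA 2.4.** *Suppose that $\inf_{\mathcal S}\ell_\mu\ge\mu^*-\varepsilon$. Then there are $Z\succeq0$ and $v\ge\mu^*-\varepsilon$ such that $\mu(y)-v=\langle Z,X(y)\rangle$ for all $y\in\mathcal F$ with $\|y\|\le1$.*

*Proof.* Let $V$ be the range of a matrix of maximal rank in $\mathcal S$. Every matrix in $\mathcal S$ has its range in $V$. Viewed as a program over symmetric operators on $V$, the problem $v=\inf_{\mathcal S}\ell_\mu$ is strictly feasible and has a finite value. Semidefinite duality gives $Z\succeq0$ with $\ell_\mu(X)-v=\langle Z,X\rangle$ on $\mathcal S$. □

**LEMMA 2.5.** *Let $(C_1,C_2)$ be $(k,\gamma)$-indefinite with $k\ge2$, and let $V$ be a subspace of codimension less than $k$. Then $\{Q(y):y\in V,\ \|y\|=1\}$ contains the closed disk of radius $\gamma$ about the origin.*

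*Proof.* Applying the definition to $\lambda$ and $-\lambda$ shows that $n\ge2k$, so $\dim V\ge3$. By Brickman's theorem [12], the image of the unit sphere of such a space under two real quadratic forms is convex. It is also compact. For each unit $\lambda$, the space $V$ meets the span of the top $k$ eigenvectors of $\lambda_1C_1+\lambda_2C_2$ nontrivially. Hence the support function of the image is at least $\gamma$ in every direction. □

## 3. Two aggregated Boolean constraints

The equations $s=x_1^2$ and $s^2-1=x_2^2$ imply $s\ge1$, but their Lagrangian bound on $s$ is $0$. Degree obstructions of this type are familiar from the study of nonnegative polynomials on unbounded subsets of the line [20]. We need a quantitative Boolean version.

Fix an integer $p\ge2$ and let $t=p+6p^2$. Given $\sigma\in\Re^p$, $\pi\in\Re^{p\times p}$, and $\omega\in\Re^{2p^2}$, form the vector $z\in\Re^t$ whose coordinates are the $\sigma_i$, the $\omega_l$, and, for each $(i,j)\in[p]^2$, the four numbers

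$$\pi_{ij},\qquad 1-\sigma_i-\sigma_j+\pi_{ij},\qquad \sigma_i-\pi_{ij},\qquad \sigma_j-\pi_{ij}.$$

Let $L$ be the affine subspace of all such $z$ with

$$\sum_l\omega_l=2\sum_{i,j}\pi_{ij}-2. \tag{3.1}$$

Put $s(z)=\sum_i\sigma_i$ and $b(x)=x^2-x$, and define

$$\begin{aligned}G_1(z)&=\sum_i b(\sigma_i),\\ G_2(z)&=\sum_{i,j}\big[b(\pi_{ij})+b(1-\sigma_i-\sigma_j+\pi_{ij})-b(\sigma_i-\pi_{ij})-b(\sigma_j-\pi_{ij})\big]-\sum_l b(\omega_l).\end{aligned}$$

Each coordinate of $z$ occurs exactly once in these sums. Thus

$$G(z):=(G_1(z),G_2(z))=\sum_{j=1}^t b(z_j)\,g_j \tag{3.2}$$

for certain unit vectors $g_j\in\Re^2$.

**3.1. Real points.** The two aggregates imply $s\ge1$ in a stable way.

**LEMMA 3.1.** *Every $z\in L$ satisfies $s(z)\ge1-3\|G(z)\|_\infty$.*

*Proof.* The bracket in $G_2$ equals $2(\sigma_i\sigma_j-\pi_{ij})$. With (3.1), this gives

$$G_1=\|\sigma\|^2-s,\qquad G_2=2s^2-2-\|\omega\|^2 .$$

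Let $\eta=\|G(z)\|_\infty$. Then $s\ge-\eta$ and $s^2\ge1-\eta/2$. If $\eta\ge1/2$, the first inequality suffices. If $\eta<1/2$, the two together force $s>0$, and so $s\ge\sqrt{1-\eta/2}\ge1-3\eta$. □

**3.2. Boolean points.** Call $(\sigma,\omega)\in\{0,1\}^p\times\{0,1\}^{2p^2}$ *consistent* if $s=\sum_i\sigma_i\ge1$ and $\sum_l\omega_l=2s^2-2$. Setting $\pi_{ij}=\sigma_i\sigma_j$ then gives a point

$$z(\sigma,\omega)\in L\cap\{0,1\}^t,$$

whose coordinates are polynomials of degree at most two in $(\sigma,\omega)$. All the values $s=1,\dots,p$ occur.

The next lemma uses symmetrization [22] and Markov's inequality, as in [24].

**LEMMA 3.2.** *Let $d\ge1$ and $p\ge1600d^2$. There is no polynomial map $R(\sigma,\omega)$ of degree at most $d$, with values in a Euclidean space, such that*

$$\Big|\,\|R(\sigma,\omega)\|-\sqrt{s-1}\,\Big|\le\tfrac14\qquad\text{for all consistent }(\sigma,\omega). \tag{3.3}$$

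*Proof.* For real $s$, define a linear functional $M_s$ on functions of $\sigma\in\{0,1\}^p$ by

$$M_s\prod_{i\in I}\sigma_i=\frac{s(s-1)\cdots(s-|I|+1)}{p(p-1)\cdots(p-|I|+1)}.$$

For $s\in\{0,\dots,p\}$ it is the average over the vectors with $s$ ones. Define $M'_w$ on functions of $\omega$ in the same way.

Suppose that $R$ satisfies (3.3). With $w=2s^2-2$, let

$$H(s)=M_sM'_w\|R\|^2,\qquad H_0(s)=M_s\|M'_wR\|^2,\qquad H_1=H-H_0 .$$

These are polynomials in $s$ of degree at most $4d$, with three properties.

(i) For $s=1,\dots,p$, both $H_0(s)$ and $H_1(s)$ are nonnegative. Here the functionals are true averages, and $H_1$ is an average of variances.

(ii) $H_0(0)\ge0$, since $M_0$ is evaluation at $\sigma=0$.

(iii) $H_1(1)=H_1(-1)=0$. At these points $w=0$, and $M'_0$ is evaluation at $\omega=0$.

By (3.3), we have $H(1)\le1/16$, $H(2)\ge9/16$, and $H(s)\le2(s-1)$ for $s=2,\dots,p$. Consider the polynomials

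$$f_0(s)=\frac{H_0(s)-H_0(1)}{s-1},\qquad f_1(s)=\frac{H_1(s)}{s-1}.$$

Both are bounded by $2$ in absolute value at $s=2,\dots,p$. Moreover,

$$f_0(0)\le\tfrac1{16},\qquad f_1(-1)=0,\qquad f_0(2)+f_1(2)=H(2)-H(1)\ge\tfrac12. \tag{3.4}$$

Let $f$ be either polynomial, and let $A$ be the maximum of $|f|$ on $[-1,p]$. Markov's inequality gives $|f'|\le2(4d)^2A/(p+1)\le A/50$ on this interval. Every point of the interval is within distance $3$ of $\{2,\dots,p\}$, so $A\le2+3A/50$. Hence $A\le5/2$ and $|f'|\le1/20$. It follows that

$$f_0(2)+f_1(2)\le\tfrac1{16}+\tfrac2{20}+\tfrac3{20}<\tfrac12,$$

which contradicts (3.4). □

## 4. The lower bound

**4.1. Hiding a bit.** Fix an integer $r\ge2$ and let $\Omega=([r]\times\{0,1\})^r$. An element $x\in\Omega$ has $r$ entries, each consisting of a position and a bit.

A *key* is a triple $u=(a,i,\tau)$ with $a,i\in[r]$ and $\tau\in\{0,1\}^{r\times r}$. A key and a bit $z$ determine a distribution on $\Omega$ by

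$$x_a=(i,z),\qquad x_{a'}=\big(i_{a'},\tau(a',i_{a'})\big)\quad\text{for }a'\ne a,$$

where the positions $i_{a'}$ are independent and uniform. Let $A_{u,z}f$ denote the mean of a function $f$ under this distribution.

**LEMMA 4.1.** *For every map $f$ from $\Omega$ to a Euclidean space,*

$$\mathbb E_{u,z}A_{u,z}f=\mathbb Ef,\qquad \mathbb E_{u,z}\|A_{u,z}f-\mathbb Ef\|^2\le\frac2r\,\mathbb E\|f-\mathbb Ef\|^2 .$$

*Proof.* When $u$ and $z$ are uniform, so is $x$. This proves the identity. For the inequality, we may assume that $f$ is scalar with mean zero.

Fix $a$. The average of $(A_{u,z}f)^2$ over $i,z,\tau$ is the expectation of $f(x)f(x')$, where $x$ and $x'$ are drawn independently given $(u,z)$. The pairs $(x_{a'},x'_{a'})$ are independent for different $a'$, and $x_a=x'_a$. For $a'\ne a$, the entry $x'_{a'}$ has a fresh uniform position. It keeps the bit of $x_{a'}$ if the two positions agree, and otherwise has a fresh bit. The transition operator of this step is

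$$(\mathcal T\phi)(i,z)=\mathbb E\phi+\frac1r\Big(\phi(i,z)-\frac{\phi(i,0)+\phi(i,1)}2\Big).$$

It is symmetric and fixes the constants, and its other eigenvalues are $0$ and $1/r$.

The expectation of $f(x)f(x')$ is thus $\mathbb E[f\,\mathcal T_af]$, where $\mathcal T_a$ is the tensor product of the identity in place $a$ and $\mathcal T$ in all other places. The operators $\mathcal T_a$ share an orthonormal basis of product eigenfunctions. A nonconstant member of this basis has a mean-zero factor in some place $a'$. Its eigenvalue is at most $1/r$ if $a\ne a'$, and at most $1$ if $a=a'$. The average over $a$ is therefore at most $2/r$. □

Now let $u=(u_1,\dots,u_t)$ be a list of keys and let $z\in\{0,1\}^t$. We use $A_{u,z}$ also for the mean under the product distribution on $\Omega^t$. For $\theta\ge1$, let $\xi(z)\in\Re^{2^t}$ have the coordinates

$$\xi_J(z)=\theta^{-|J|}\prod_{j\in J}(1-2z_j),\qquad J\subset[t].$$

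**LEMMA 4.2.** *Let $r\ge2\theta^4$, and let $X(x)\succeq0$, $x\in\Omega^t$, be matrices of order $N$. Then there are matrices $K_u\succeq0$ of order $2^tN$ such that*

$$A_{u,z}X=(\xi(z)\otimes I)^TK_u(\xi(z)\otimes I)\qquad\text{for all }u\text{ and }z,$$

*and $\mathbb E_u\|K_u\|_F^2\le\mathbb E_x\|X(x)\|_F^2$.*

The proof is in the appendix.

**4.2. Embedding in the feasible set.** The following proposition yields both lower bounds.

**PROPOSITION 4.3.** *Let $(C_1,C_2)$ be $(k,\gamma)$-indefinite and let $\|\alpha\|\le\gamma/4$. Let $\mathcal F$ be a closed set containing*

$$\mathcal F_0=\{y:Q(y)=\alpha,\ \|y\|^2=\tfrac12\}.$$

*Suppose that a function $\varrho(y)=y^TEy+\mathrm{const}$, with $E$ symmetric and $\|E\|\le4$, vanishes on $\mathcal F_0$ and satisfies $\varrho(y)\ge\|Q(y)-\alpha\|_\infty$ on $\mathcal F$. For an integer $D\ge1$, put*

$$p=6400D^2,\qquad t=p+6p^2,\qquad \kappa=48t^3/\gamma,$$

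*and assume that*

$$k>384\,t^5,\qquad 130\kappa^2\varepsilon\le\tfrac1{128}. \tag{4.1}$$

*Then every relaxation for $\mathcal F$ with gap at most $\varepsilon$ has size $N>2^D/(51200\kappa^2)$.*

*Proof.* Set $\theta^2=2t$, $r=2\theta^4=8t^2$, and $h=(4tr)^{-1/2}$. Then $\kappa=3/(2\gamma h^2)$.

*Step 1: Feasible points.* We choose $2tr^2+1$ unit vectors, one at a time, that are mutually orthogonal with respect to each of $I$, $C_1$, and $C_2$. Each choice is subject to at most $6tr^2=384t^5<k$ linear conditions. By Lemma 2.5, we may prescribe the value of $Q$ on each vector anywhere in the disk of radius $\gamma$.

Choose one vector with value $4\alpha$, and call it $2y_0$. For each $(j,a,i)\in[t]\times[r]\times[r]$, choose two vectors with values $\gamma g_j$ and $-\gamma g_j$, where $g_j$ is as in (3.2). Let $e_{j,a,i,0}$ and $e_{j,a,i,1}$ be their sum and difference, divided by $\sqrt2$. These new vectors are orthonormal and orthogonal to $y_0$. For all real coefficients $\nu$,

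$$Q\Big(y_0+\sum_{j,a,i}\big(\nu_{j,a,i,0}\,e_{j,a,i,0}+\nu_{j,a,i,1}\,e_{j,a,i,1}\big)\Big)=\alpha+2\gamma\sum_{j,a,i}\nu_{j,a,i,0}\,\nu_{j,a,i,1}\,g_j. \tag{4.2}$$

For $x\in\Omega^t$, with entries $x_{j,a}\in[r]\times\{0,1\}$, define

$$y(x)=y_0+h\sum_{j,a}e_{j,a,x_{j,a}}.$$

By (4.2), $Q(y(x))=\alpha$. Also $\|y(x)\|^2=1/4+h^2tr=1/2$, so $y(x)\in\mathcal F_0$.

*Step 2: Objectives.* Let $u$ be a list of keys $u_j=(a_j,i_j,\tau_j)$. Let $\mathcal A_u$ be the affine subspace of points

$$y=y_0+h\sum_j\big[(1-z_j)e_{j,a_j,i_j,0}+z_je_{j,a_j,i_j,1}\big]+w, \tag{4.3}$$

where $z\in L$ and $w$ lies in the span of the vectors $e_{j,a,i,\tau_j(a,i)}$ with $a\ne a_j$. By (4.2), the component $w$ does not affect $Q$, and

$$Q(y)=\alpha-2\gamma h^2G(z).$$

Let $s_u(y)=h^{-1}\sum_je_{j,a_j,i_j,1}^Ty$, where the sum is over the $p$ indices $j$ that correspond to $\sigma$. This linear function has norm $\sqrt p/h\le\kappa$, and it equals $s(z)$ at the point (4.3). Lemma 3.1 gives

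$$s_u(y)\ge1-\kappa\|Q(y)-\alpha\|_\infty\qquad\text{on }\mathcal A_u. \tag{4.4}$$

Let $P_u$ be the nearest point map onto $\mathcal A_u$. Define the quadratic function

$$\varphi_u(y)=s_u(P_uy)+129\kappa^2\|y-P_uy\|^2+\tfrac1{64}\|y\|^2+\kappa\varrho(y). \tag{4.5}$$

Write $\delta=\|y-P_uy\|$. Then

$$\|Q(P_uy)-Q(y)\|_\infty\le2\delta\|y\|+\delta^2,\qquad 2\kappa\delta\|y\|\le128\kappa^2\delta^2+\tfrac1{128}\|y\|^2 .$$

Applying (4.4) at $P_uy$, we obtain

$$\varphi_u(y)\ge1+\tfrac1{128}\|y\|^2\qquad\text{on }\mathcal F. \tag{4.6}$$

Suppose that $z=z(\sigma,\omega)$ for a consistent pair, and that $x$ is in the support of the distribution defining $A_{u,z}$. Then $y(x)$ has the form (4.3) with this $z$, and so

$$\varphi_u(y(x))=s(z)+\tfrac1{128}. \tag{4.7}$$

Since $s(z)=1$ occurs, (4.6) and (4.7) show that $\varphi_u$ attains its minimum over $\mathcal F$ in the unit ball. The minimum is at least $1$.

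The matrix of the quadratic part of $\varphi_u$ has norm at most $129\kappa^2+1+4\kappa\le130\kappa^2$. Since $\mathcal A_u$ meets the unit ball, the linear part is $-2\psi^Ty$ with $\|\psi\|\le129\kappa^2+\kappa$. Hence $(\varphi_u-\varphi_u(0))/(130\kappa^2)$ is admissible.

*Step 3: Factorization.* Write $X(x)$ for $X(y(x))$. Lemma 2.4 and (4.1) give $Z_u\succeq0$ and $v_u\ge1-1/128$ such that

$$\varphi_u(y(x))-v_u=\langle Z_u,X(x)\rangle\qquad\text{for all }u\text{ and }x. \tag{4.8}$$

By (4.7), for each consistent pair and $z=z(\sigma,\omega)$,

$$\langle Z_u,A_{u,z}X\rangle=s(z)-1+\eta_u,\qquad \eta_u:=1+\tfrac1{128}-v_u\in[0,\tfrac1{64}]. \tag{4.9}$$

Here $\eta_u\ge0$ follows by taking $s(z)=1$. An admissible objective varies by at most $6$ on the unit ball. Thus all the numbers (4.8) are at most $780\kappa^2+\eta_u\le800\kappa^2$.

Let $W=(\mathbb E_uZ_u)^{1/2}$, with Moore–Penrose inverse $W^\dagger$. Replace $X(x)$ by $WX(x)W$ and $Z_u$ by $W^\dagger Z_uW^\dagger$. The range of each $Z_u$ lies in that of $W$, so (4.8) and (4.9) are unchanged. We now have

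$$\mathbb E_u\operatorname{tr}Z_u\le N,\qquad \operatorname{tr}X(x)=\mathbb E_u\langle Z_u,X(x)\rangle\le800\kappa^2 .$$

Apply Lemma 4.2. The Frobenius norm of a positive semidefinite matrix is at most its trace, so $\mathbb E_u\|Z_u\|_F\le N$ and $\mathbb E_u\|K_u\|_F\le800\kappa^2$. By the Cauchy–Schwarz inequality, the mean of $(\|Z_u\|_F\|K_u\|_F)^{1/2}$ is at most $(800\kappa^2N)^{1/2}$. We can therefore fix $u$ with

$$\|Z_u\|_F\|K_u\|_F\le800\kappa^2N. \tag{4.10}$$

*Step 4: Truncation.* Let $R(z)=K_u^{1/2}(\xi(z)\otimes Z_u^{1/2})$, so that $\|R(z)\|_F^2=\langle Z_u,A_{u,z}X\rangle$. Write $\xi=\xi'+\xi''$, where $\xi'$ retains the coordinates with $|J|\le D$, and split $R=R'+R''$ accordingly. For every $z\in\{0,1\}^t$,

$$\|\xi''(z)\|^2\le\sum_{j>D}t^j(2t)^{-j}=2^{-D}.$$

By (4.10), it follows that

$$\|R''(z)\|_F^2=\big\langle K_u,\ \xi''(z)\xi''(z)^T\otimes Z_u\big\rangle\le2^{-D}\cdot800\kappa^2N .$$

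Suppose that $N\le2^D/(51200\kappa^2)$. Then $\|R''(z)\|_F\le1/8$. For a consistent pair, (4.9) shows that $\|R(z)\|_F$ is within $1/8$ of $\sqrt{s-1}$. Thus $R'(z(\sigma,\omega))$ satisfies (3.3). Its degree is at most $2D$, and $p=1600(2D)^2$. This contradicts Lemma 3.2. □

*Proof of Theorem 2.1, Part 1.* Apply Proposition 4.3 with

$$\varrho(y)=\sum_{i=1}^2(\alpha_i-y^TC_iy).$$

If both constraints are equalities, take $\varrho=0$ instead. The objectives (4.5), which are the only ones used, are then strictly convex.

For fixed $\gamma$ we have $t=\Theta(D^4)$ and $\kappa=\Theta(D^{12})$. If no $D\ge1$ satisfies (4.1), then the minimum in (2.1) is bounded in terms of $\gamma$, and (2.1) holds for small $c$. Otherwise, the largest such $D$ is at least a constant multiple of that minimum. Since $2^D/\kappa^2$ is at least a constant multiple of $2^{D/2}$, (2.1) follows. □

*Proof of Theorem 2.3.* Take $\gamma=1/\sqrt2$ and $\alpha=0$. The constraints read $y^TC_iy\le1-2\|y\|^2$, so they hold on $\mathcal F_0$. Their left-hand sides sum to zero. Hence every feasible $y$ satisfies $1-2\|y\|^2\ge0$ and $\|Q(y)\|_\infty\le2-4\|y\|^2$. Apply Proposition 4.3 with $\varrho(y)=2-4\|y\|^2$, and choose $D$ as above. □

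## 5. A general relaxation

We return to $(P_m)$, with no assumption on the pencil. The construction combines disjunctive relaxations [5] with the random sign projections of [3]. The idea of conditioning in order to make a covariance small is also used in [6].

**THEOREM 5.1.** *For each $m$ there is a constant $c_m$ such that, for $0<\varepsilon<1$, problem $(P_m)$ has a relaxation of size at most $n^3\exp(c_m\varepsilon^{-2m-11})$ with the following property. The function $\ell_\mu$ is defined whenever $\|B\|,\|\psi\|\le1$, and for each $W\in\mathcal S$ there is a point $y$ with*

$$\mu(y)\le\ell_\mu(W)+\varepsilon,\qquad \|y\|^2\le1+\varepsilon,\qquad \beta_i-\varepsilon\le y^TC_iy\le\alpha_i+\varepsilon\quad\forall i. \tag{5.1}$$

*Proof.* Set

$$\eta=\frac\varepsilon{14},\quad \Lambda=\Big(\frac3\eta\Big)^{m+2},\quad \zeta=\frac{\eta^3}{36(m+2)\Lambda},\quad d=\Big\lceil\frac6{\zeta^2}\Big\rceil,\quad \rho^2=\frac3\eta .$$

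*Step 1: The relaxation.* By [2], there is a list $\mathcal P$ of $O(n^2d^2)$ matrices of size $d\times n$ such that the entries of a uniformly chosen $\Pi\in\mathcal P$ are four-wise independent and uniform on $\{\pm d^{-1/2}\}$. Let $\mathcal N$ be a $\sqrt\zeta$-net of the ball of radius $\rho$ in $\Re^d$, with at most $(3\rho/\sqrt\zeta)^d$ points.

For each $\Pi$, and each $\nu\in\mathcal N\cup\{\infty\}$, introduce a matrix variable subject to

$$Y_{\Pi,\nu}=\begin{pmatrix}p_\nu&a_\nu^T\\a_\nu&X_\nu\end{pmatrix}\succeq0,\qquad \operatorname{tr}X_\nu\le p_\nu,\qquad \beta_ip_\nu\le\langle C_i,X_\nu\rangle\le\alpha_ip_\nu .$$

We suppress $\Pi$ in the blocks and omit infinite bounds. Impose also

$$\operatorname{tr}\Pi X_\nu\Pi^T-2\nu^T\Pi a_\nu+\|\nu\|^2p_\nu\le\zeta p_\nu\quad(\nu\in\mathcal N),\qquad \operatorname{tr}\Pi X_\infty\Pi^T\ge\rho^2p_\infty. \tag{5.2}$$

Finally, require that

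$$\sum_\nu Y_{\Pi,\nu}=\begin{pmatrix}1&\bar y^T\\\bar y&X\end{pmatrix}$$

be the same matrix for all $\Pi$, and set $\ell_\mu=\langle B,X\rangle-2\psi^T\bar y$.

For every $y$ and $\Pi$, either $\|\Pi y-\nu\|^2\le\zeta$ for some $\nu\in\mathcal N$, or $\|\Pi y\|\ge\rho$. A feasible $y$ in the unit ball is therefore represented by placing $\binom1y\binom1y^T$ in one block for each $\Pi$, and zero in the others. With slack variables, the size is at most $|\mathcal P|(|\mathcal N|+1)(n+2m+3)$. Since $d=O(\varepsilon^{-2m-10})$, this has the stated form.

*Step 2: A small covariance.* Take a point of the relaxation, with objective value $v$. Then $\operatorname{tr}X\le1$. Four-wise independence gives $\mathbb E\operatorname{tr}\Pi X\Pi^T\le1$ and

$$\mathbb E\|X^{1/2}(\Pi^T\Pi-I)X^{1/2}\|_F^2=\frac1d\sum_{i\ne j}(X_{ii}X_{jj}+X_{ij}^2)\le\frac2d .$$

We can thus fix $\Pi$ such that

$$\operatorname{tr}\Pi X\Pi^T\le3,\qquad \|X^{1/2}(\Pi^T\Pi-I)X^{1/2}\|\le\sqrt{6/d}\le\zeta. \tag{5.3}$$

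In particular, $p_\infty\le3/\rho^2=\eta$.

Blocks with $p_\nu=0$ vanish and can be ignored. For the other $\nu\in\mathcal N$, define

$$y_\nu=a_\nu/p_\nu,\qquad \Sigma_\nu=X_\nu/p_\nu-y_\nu y_\nu^T\succeq0,\qquad \bar\Sigma=\sum_{\nu\in\mathcal N}p_\nu\Sigma_\nu\preceq X .$$

By (5.2), $\operatorname{tr}\Pi\bar\Sigma\Pi^T\le\zeta$. Also $\bar\Sigma^{1/2}=X^{1/2}V$ for some $V$ with $\|V\|\le1$. Hence (5.3) yields

$$\|\bar\Sigma\|\le\|\bar\Sigma^{1/2}(I-\Pi^T\Pi)\bar\Sigma^{1/2}\|+\operatorname{tr}\Pi\bar\Sigma\Pi^T\le2\zeta. \tag{5.4}$$

*Step 3: Rounding.* Put $C_0=B$ and $C_{m+1}=I$. Divide the indices $\nu\in\mathcal N$ into at most $\Lambda$ classes, within each of which the numbers $\langle C_i,\Sigma_\nu\rangle\in[-1,1]$, $0\le i\le m+1$, vary by at most $\eta$. Call a class *heavy* if its weights $p_\nu$ sum to at least $\eta/\Lambda$. The other classes and the index $\infty$ have total weight at most $2\eta$.

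The value $v$ is the weighted mean of the numbers $v_\nu=(\langle B,X_\nu\rangle-2\psi^Ta_\nu)/p_\nu\in[-3,3]$. So some $\nu$ in a heavy class has $v_\nu\le v+12\eta$. Let $\Sigma$ be the weighted mean of the covariances in that class. Then $\operatorname{tr}\Sigma\le1$, and by (5.4),

$$|\langle C_i,\Sigma-\Sigma_\nu\rangle|\le\eta\quad\forall i,\qquad \|\Sigma\|\le\frac{2\zeta\Lambda}\eta=\frac{\eta^2}{18(m+2)} .$$

Let $y$ be Gaussian with mean $y_\nu$ and covariance $\Sigma$. The means of the $m+2$ functions $\mu(y)$, $y^TC_iy$, and $\|y\|^2$ are within $\eta$ of $v_\nu$, $\langle C_i,X_\nu\rangle/p_\nu$, and $\operatorname{tr}X_\nu/p_\nu$, respectively. The variance of $\mu(y)$ is

$$2\|\Sigma^{1/2}B\Sigma^{1/2}\|_F^2+4\|\Sigma^{1/2}(By_\nu-\psi)\|^2\le18\|\Sigma\|,$$

and the same bound holds for the other functions. The variances sum to at most $\eta^2$. Hence at some $y$ all the functions are within $\eta$ of their means. This point has $\mu(y)\le v+14\eta$ and violates each constraint, including the norm bound, by at most $2\eta$. □

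*Proof of Theorem 2.1, Part 2.* Let $y$ satisfy (5.1). Choose $\Delta\in\Re^2$ with $\|\Delta\|\le\sqrt2\,\varepsilon$ such that $Q(y)+\Delta$ satisfies both two-sided bounds. Since $k\ge4$, Lemma 2.5 provides a vector $w$, orthogonal to $C_1y$, $C_2y$, and $By-\psi$, with

$$Q(w)=\Delta,\qquad \|w\|^2=\|\Delta\|/\gamma.$$

Then $y+w$ is feasible, and

$$\mu^*\le\mu(y+w)=\mu(y)+w^TBw\le\ell_\mu(W)+3\varepsilon/\gamma .$$

Now replace $\varepsilon$ by $\gamma\varepsilon/3$ and take $m=2$ in Theorem 5.1. □

*Remark 1.* The exponents $1/24$ and $15$ in Theorem 2.1 have not been optimized, and we do not know the correct one.

*Remark 2.* The lower bound depends on the component $w$ in (4.3), which ranges over a subspace where both constraint forms vanish. No such subspace exists if the pencil contains a definite matrix. We therefore leave open whether the problem with two ellipsoids has relaxations of size polynomial in $n$ and $1/\varepsilon$. One ellipsoid has an exact relaxation of linear size, and Theorem 2.3 excludes polynomial size for three.

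## 6. Appendix

We prove Lemma 4.2, beginning with a single coordinate. For $X_0,X_1\succeq0$ of the same order and $\theta\ge1$, let

$$U=\tfrac12(X_0^{1/2}+X_1^{1/2}),\qquad V=\tfrac12(X_0^{1/2}-X_1^{1/2}),\qquad \Gamma(X_0,X_1)=\begin{pmatrix}U\\\theta V\end{pmatrix}\begin{pmatrix}U&\theta V\end{pmatrix}.$$

Then $\Gamma\succeq0$. With $F(z)=\big(1,(1-2z)/\theta\big)^T\otimes I$, we have

$$X_z=F(z)^T\,\Gamma(X_0,X_1)\,F(z),\qquad z=0,1. \tag{6.1}$$

**LEMMA 6.1.** *Let $\bar X=(X_0+X_1)/2$ and $\Delta=(X_0-X_1)/2$. Then*

$$\|\Gamma(X_0,X_1)\|_F^2\le\|\bar X\|_F^2+(\theta^4-1)\|\Delta\|_F^2 .$$

*Proof.* We have $\bar X=U^2+V^2$ and $\Delta=UV+VU$. Since $U\succeq0$,

$$\|\Delta\|_F^2=2\operatorname{tr}U^2V^2+2\|U^{1/2}VU^{1/2}\|_F^2\ge2\operatorname{tr}U^2V^2 .$$

Work in an orthonormal eigenbasis of $V$. The relations $U\pm V\succeq0$ give $(U^2)_{ii}\ge U_{ii}^2\ge V_{ii}^2$, so $\operatorname{tr}V^4\le\operatorname{tr}U^2V^2$. Thus both $\operatorname{tr}V^4$ and $\operatorname{tr}\bar XV^2$ are at most $\|\Delta\|_F^2$.

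The matrix $\Gamma$ has the same nonzero eigenvalues as $U^2+\theta^2V^2=\bar X+(\theta^2-1)V^2$. Therefore

$$\|\Gamma\|_F^2=\|\bar X\|_F^2+2(\theta^2-1)\operatorname{tr}\bar XV^2+(\theta^2-1)^2\operatorname{tr}V^4,$$

and the bound follows. □

*Proof of Lemma 4.2.* First let $Y$ be a map from $\Omega$ to positive semidefinite matrices of any order, with mean $M$. For a single key $u$, put $\Gamma_uY=\Gamma(A_{u,0}Y,A_{u,1}Y)$. Let $\bar Y_u$ and $\Delta_u$ be the half sum and half difference of the two arguments. Lemmas 6.1 and 4.1, with $r\ge2\theta^4$, give

$$\begin{aligned}\mathbb E_u\|\Gamma_uY\|_F^2&\le\|M\|_F^2+\mathbb E_u\|\bar Y_u-M\|_F^2+(\theta^4-1)\,\mathbb E_u\|\Delta_u\|_F^2\\&\le\|M\|_F^2+\theta^4\,\mathbb E_{u,z}\|A_{u,z}Y-M\|_F^2\\&\le\|M\|_F^2+\mathbb E\|Y-M\|_F^2=\mathbb E\|Y\|_F^2 .\end{aligned}\tag{6.2}$$

Now start with $X^{(0)}=X$. For $j=1,\dots,t$, obtain $X^{(j)}$ by applying $\Gamma_{u_j}$ to $X^{(j-1)}$ in the variable $x_j$, with all other variables held fixed. Then $X^{(j)}$ is positive semidefinite of order $2^jN$, and it depends on $u_1,\dots,u_j$ and $x_{j+1},\dots,x_t$. By (6.2), its mean squared Frobenius norm does not increase with $j$. So $K_u=X^{(t)}$ satisfies the norm bound.

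By (6.1),

$$A_{u_j,z_j}X^{(j-1)}=F_j(z_j)^TX^{(j)}F_j(z_j),$$

where $F_j$ is the matrix $F$ of the appropriate size. The matrices $F_j(z_j)$ do not depend on $x$, so they can be taken outside the remaining averages. Finally, $F_t(z_t)\cdots F_1(z_1)=\xi(z)\otimes I$, which gives the required identity. □

## REFERENCES

[1] W. AI AND S. ZHANG, *Strong duality for the CDT subproblem: a necessary and sufficient condition*, SIAM J. Optim., 19 (2009), pp. 1735–1756.

[2] N. ALON, L. BABAI, AND A. ITAI, *A fast and simple randomized parallel algorithm for the maximal independent set problem*, J. Algorithms, 7 (1986), pp. 567–583.

[3] N. ALON, Y. MATIAS, AND M. SZEGEDY, *The space complexity of approximating the frequency moments*, J. Comput. System Sci., 58 (1999), pp. 137–147.

[4] K. M. ANSTREICHER, *Kronecker product constraints with an application to the two-trust-region subproblem*, SIAM J. Optim., 27 (2017), pp. 368–378.

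[5] E. BALAS, *Disjunctive programming*, Ann. Discrete Math., 5 (1979), pp. 3–51.

[6] B. BARAK, P. RAGHAVENDRA, AND D. STEURER, *Rounding semidefinite programming hierarchies via global correlation*, in Proc. 52nd IEEE FOCS, 2011.

[7] A. I. BARVINOK, *Feasibility testing for systems of real quadratic equations*, Discrete Comput. Geom., 10 (1993), pp. 1–13.

[8] A. BECK AND Y. C. ELDAR, *Strong duality in nonconvex quadratic optimization with two quadratic constraints*, SIAM J. Optim., 17 (2006), pp. 844–860.

[9] A. BEN-TAL AND M. TEBOULLE, *Hidden convexity in some nonconvex quadratically constrained quadratic programming*, Math. Programming, 72 (1996), pp. 51–63.

[10] D. BIENSTOCK, *A note on polynomial solvability of the CDT problem*, SIAM J. Optim., 26 (2016), pp. 488–498.

[11] G. BRAUN AND S. POKUTTA, *The matching polytope does not admit fully-polynomial size relaxation schemes*, in Proc. 26th ACM-SIAM SODA, 2015.

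[12] L. BRICKMAN, *On the field of values of a matrix*, Proc. Amer. Math. Soc., 12 (1961), pp. 61–66.

[13] S. BURER, *A slightly lifted convex relaxation for nonconvex quadratic programming with ball constraints*, arXiv:2303.01624, 2023.

[14] S. BURER AND K. M. ANSTREICHER, *Second-order-cone constraints for extended trust-region subproblems*, SIAM J. Optim., 23 (2013), pp. 432–451.

[15] S. BURER AND K. M. ANSTREICHER, *Applications of the Lorentz positive cone in nonconvex quadratic optimization*, arXiv:2609.32017, 2026.

[16] S. CHENG AND N. C. MARTINS, *An optimality gap test for a semidefinite relaxation of a quadratic program with two quadratic constraints*, arXiv:1907.02989, 2019.

[17] S. FIORINI, S. MASSAR, S. POKUTTA, H. R. TIWARY, AND R. DE WOLF, *Exponential lower bounds for polytopes in combinatorial optimization*, J. ACM, 62 (2015), article 17.

[18] J. GOUVEIA, P. A. PARRILO, AND R. R. THOMAS, *Lifts of convex sets and cone factorizations*, Math. Oper. Res., 38 (2013), pp. 248–264.

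[19] D. GRIGORIEV AND D. V. PASECHNIK, *Polynomial-time computing over quadratic maps I: sampling in real algebraic sets*, Comput. Complexity, 14 (2005), pp. 20–52.

[20] S. KUHLMANN AND M. MARSHALL, *Positivity, sums of squares and the multi-dimensional moment problem*, Trans. Amer. Math. Soc., 354 (2002), pp. 4285–4301.

[21] J. R. LEE, P. RAGHAVENDRA, AND D. STEURER, *Lower bounds on the size of semidefinite programming relaxations*, in Proc. 47th ACM STOC, 2015.

[22] M. MINSKY AND S. PAPERT, *Perceptrons*, MIT Press, Cambridge, MA, 1969.

[23] J. J. MORÉ, *Generalizations of the trust region problem*, Optim. Methods Softw., 2 (1993), pp. 189–209.

[24] N. NISAN AND M. SZEGEDY, *On the degree of Boolean functions as real polynomials*, Comput. Complexity, 4 (1994), pp. 301–313.

[25] OPENAI, preprint on the positive semidefinite rank of matching matrices, github.com/openai/math, 2026. Cited from memory; not verified.

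[26] T. K. PONG AND H. WOLKOWICZ, *The generalized trust region subproblem*, Comput. Optim. Appl., 58 (2014), pp. 273–322.

[27] T. ROTHVOSS, *The matching polytope has exponential extension complexity*, J. ACM, 64 (2017), article 41.

[28] C. SCHEIDERER, *Spectrahedral shadows*, SIAM J. Appl. Algebra Geom., 2 (2018), pp. 26–44.

[29] R. J. STERN AND H. WOLKOWICZ, *Indefinite trust region subproblems and nonsymmetric eigenvalue perturbations*, SIAM J. Optim., 5 (1995), pp. 286–313.

[30] A. L. WANG AND F. KILINÇ-KARZAN, *The generalized trust region subproblem: solution complexity and convex hull results*, Math. Programming, 191 (2022), pp. 445–486.
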